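# One Bit per Error: Sparse Error Localization Beyond the Spark in Generic Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensors of a large dynamic network are often insufficient to identify the position of an error. We bound how ambiguous this position can be. We assume exact data, a known initial state, and errors at fixed positions, which may be any nodes. A *diagnosis* is a minimal flat of the network's gammoid that carries an error reproducing the data. A diagnosis of rank $k$ consists of all nodes behind a bottleneck of $k$ nodes. For linear networks with any graph, any sensor set and almost all edge weights, every faulty output has at most $2^{k-1}$ diagnoses of rank at most $k$, whatever the size of the network. This is optimal up to a factor $\sqrt k$. If the spark $\sigma$ is at least $k+2$, then at most $(\sigma-2)/(\sigma-1-k)$ different $k$-sparse errors produce the output, and this is sharp. For analytic errors in analytic nonlinear networks, after almost every perturbation from a large finite-dimensional family, there are at most $2^k$ diagnoses of rank at most $k$. This bound is attained.

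---

**A** model that disagrees with its data can usually be repaired in more than one way. In a dynamic network, faults, model errors and influences of the environment all act as unknown inputs, and inputs at different nodes can produce the same sensor readings. The usual remedy is to prefer explanations that involve few nodes. This helps only if few such explanations exist.

Kahl, Weber and Kschischo [1] attached a gammoid to the network and carried the spark of compressed sensing [2] over to it. Their condition for the uniqueness of a $k$-sparse error is that the spark exceeds $2k$. Other uniqueness criteria for linear systems are given in [3, 4]. The spark condition is demanding: one unmeasured node with at most three successors violates it for $k=2$. For such situations, [1] proposes to narrow the error down to clusters of coherent nodes, and demonstrates this by example. This leaves open how far the data narrow the error down at all. A network with $N$ nodes has $\binom Nk$ possible positions for $k$ errors, and one might expect the ambiguity to grow with $N$.

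In this paper we show that, for generic networks, it does not. One source of ambiguity is visible in the graph: errors behind a bottleneck can be imitated by errors on the bottleneck. We therefore count bottlenecks instead of node sets. Our first result is that, in a linear network with generic edge weights, the minimal bottlenecks compatible with a faulty output satisfy Kraft's inequality. Less than one bit of uncertainty per error remains. No condition on the graph, the sensors or the spark is needed, and the time courses of the errors may be chosen with full knowledge of the weights.

Our second result, in the same setting, extends the spark criterion from uniqueness below half the spark to a sharp bound on the number of solutions for all $k$ up to the spark minus two. Our third result is Kraft's inequality for generic analytic nonlinear networks with analytic errors.

The closest earlier work is in coding theory. Brakensiek, Gopi and Makam [5] proved that generic linear codes, and even generic Reed–Solomon codes, attain the generalized Singleton bound for list decoding [6]. Their statement for generic linear codes corresponds to our second result on complete bipartite graphs. We obtain it for every graph, with a different proof. Lists of sparse approximations were studied in [7]. In graph theory, at most $4^k$ important separators of size at most $k$ lie between two given node sets [8, 9]. Here no source set is given, and the competing explanations are related only through the signals they produce. Indeed, Example 2 shows that our bounds do not follow from the gammoid alone.

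## Background

### Dynamic networks with unknown inputs

Let $g$ be a digraph on $\mathcal N=\{1,\dots,N\}$ and let $Z\subseteq\mathcal N$ be a set of $P$ sensor nodes. We write
$$\operatorname{out}(i)=\{i\}\cup\{j: i\to j\},\qquad \operatorname{in}(j)=\{j\}\cup\{i:i\to j\}.$$
As in [1], we consider
$$\dot x(t)=f(x(t))+w(t),\qquad x(0)=x_0,\qquad y(t)=x_Z(t),\qquad t\in[0,T]. \tag{1}$$
The vector field $f$ is globally Lipschitz, and $f_j$ depends only on the states in $\operatorname{in}(j)$. Both $f$ and $x_0$ are known. The input-output map is $\Phi:w\mapsto y$.

The support of an error $w$ is the set of nodes $j$ for which $w_j$ is not zero almost everywhere, and $\|w\|_0$ is its size. We call $w$ an *explanation* of the data $y$ if $\Phi(w)=y$. The data are *faulty* if $y\ne\Phi(0)$.

### Flats and Bottlenecks

Every node may be the target of an error, so the relevant gammoid is $\Gamma=(\mathcal N,g,Z)$. The *rank* of $S\subseteq\mathcal N$ is the largest number of node-disjoint paths from $S$ to $Z$, where paths of length zero are allowed. This is the rank function of a matroid [10]. The *spark* is the smallest size of a set $S$ with $\operatorname{rank}S<|S|$.

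**Definition 1.** *The closure of $S$ is $\operatorname{cl}S=\{j:\operatorname{rank}(S\cup\{j\})=\operatorname{rank}S\}$. A **flat** is a set $F$ with $F=\operatorname{cl}F$. Its **interior** and its **bottleneck** are*
$$\operatorname{int}F=\{i\notin Z:\operatorname{out}(i)\subseteq F\},\qquad \partial F=F\setminus\operatorname{int}F .$$

The following consequence of Menger's theorem is proved in Appendix A.

**Lemma 2.** *A flat $F$ satisfies $|\partial F|=\operatorname{rank}F$, and it consists of the nodes whose paths to $Z$ all meet $\partial F$. If the data have an explanation supported in $F$, they have one supported in $\partial F$. The latter can be chosen analytic if $f$ and the former are analytic.*

## Results

### Diagnoses

The number of sparsest explanations cannot be bounded in terms of their sparsity. For instance, many unmeasured nodes may feed a single sensor, and then each of them can be blamed for its readings. All these nodes lie in one flat of rank one. We therefore adapt Reiter's minimal diagnoses [11] to flats.

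**Definition 3.** *A flat **explains** the data if it contains the support of an explanation. A **diagnosis** is an explaining flat that is minimal under inclusion. The set of all diagnoses is $\mathcal D(y)$.*

For every $k$-sparse explanation $w$, the flat $\operatorname{cl}(\operatorname{supp}w)$ contains a diagnosis of rank at most $k$. If $w$ is a sparsest explanation, this flat is itself a diagnosis. Otherwise a smaller flat would explain the data, and Lemma 2 would give a sparser explanation.

### The Number of Diagnoses in Linear Networks

Let $f(x)=Ax$. For $j\neq i$, the entry $A_{ji}$ is the weight of the edge $i\to j$, and it is zero if there is no such edge. Errors are arbitrary functions in $L^1([0,T])^N$.

**Definition 4.** *A linear network is **generic** if its edge weights are algebraically independent over $\mathbb Q(A_{11},\dots,A_{NN})$.*

For each choice of the diagonal, including zero, Lebesgue almost all edge weights are generic.

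**Theorem 5.** *In a generic linear network, for every $x_0$, every $T$ and all faulty data $y$,*
$$\sum_{F\in\mathcal D(y)}2^{-\operatorname{rank}F}\le\frac12 . \tag{2}$$
*In particular, at most $2^{k-1}$ diagnoses have rank at most $k$. Their union has rank at most $k^2-k+1$.*

Thus, if the sparsest explanations have $k$ errors, each of them lies behind one of at most $2^{k-1}$ bottlenecks of $k$ nodes. All of them lie behind a single bottleneck of at most $k^2-k+1$ nodes. By (2), the diagnoses can be labelled with a prefix code that spends $\operatorname{rank}F-1$ bits on $F$.

### Localization up to the Spark

Well connected nodes are much less ambiguous. For an unmeasured node $i$ put $\rho_i=\operatorname{rank}\operatorname{out}(i)$. This is the largest number of paths from $i$ to $Z$ that share only $i$.

**Theorem 6.** *Consider a generic linear network, faulty data and an integer $\rho\ge1$. Let $w^1,\dots,w^L$ be explanations such that any two of their trajectories differ at some unmeasured node $i$ with $\rho_i\ge\rho$. Then*
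$$\sum_{a=1}^L\max\{\rho-\|w^a\|_0,\,0\}\le\rho-1. \tag{3}$$
*In particular, if $Z\ne\mathcal N$, $\sigma=\operatorname{spark}\Gamma$ and $1\le k\le\sigma-2$, then the number of $k$-sparse explanations is at most*
$$\frac{\sigma-2}{\sigma-1-k}. \tag{4}$$

The bound (4) is smaller than two exactly when $2k<\sigma$, which is the criterion of [1]. Beyond this threshold the ambiguity grows slowly, and it is still at most $k$ when $k=\sigma-2$. The bound counts complete error signals, including their time courses.

Inequality (3) is also useful when the spark is small. At any node with $\rho_i>k$, all $k$-sparse explanations together produce at most $k$ different time courses $x_i(t)$.

### Nonlinear Networks

Let $f^0$ be any real analytic vector field as in (1). We perturb it to
$$f_j^\theta(x)=f_j^0(x)+p_j\big((\tanh x_i)_{i\in\operatorname{in}(j)}\big), \tag{5}$$
where the $p_j$ are polynomials of degree at most $d$ and $\theta$ is the vector of their coefficients. The function $\tanh$ keeps the field Lipschitz.

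In this setting, explanations are required to be real analytic on $[0,T]$, also in Definition 3. This includes the model error $w=f^{\rm true}(x)-f^\theta(x)$ along a trajectory of any analytic true system.

**Theorem 7.** *Let $d\ge 2^N(N2^N+1)$. For Lebesgue almost every $\theta$, and then for every $x_0$, every $T$ and all data $y$, the diagnoses with respect to analytic errors satisfy*
$$\sum_{F\in\mathcal D(y)}2^{-\operatorname{rank}F}\le1 . \tag{6}$$
*In particular, at most $2^k$ diagnoses have rank at most $k$. Their union has rank at most $k^2+k$.*

### Origin of the Bounds

The proofs, given in Appendices B–E, use parity relations [12]. These are combinations of the network equations from which the unmeasured states cancel. A flat of rank $k$ determines a subspace of codimension $k$, consisting of the relations that use none of its equations.

The main step is to show that the union of these subspaces, over all explaining flats, is cut out by *quadratic* equations. Bézout's inequality then allows only a factor of two per error. In linear networks we find the quadrics by differentiating the data with respect to the edge weights. Varying generic parameters to restrict multiple coincidences is an idea familiar from generic projections [13]. In nonlinear networks we merge all explanations into one system of equations and show that none of its parts is overdetermined.

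## Examples and Sharpness

In Examples 1 and 2, $x_0=0$ and the diagonal of $A$ is zero.

### Example 1: Exponentially many sparsest diagnoses

Take unmeasured nodes $h_1,\dots,h_k$ and sensors $z_0,\dots,z_k$. The edges are $h_i\to z_0$ and $h_i\to z_i$, with generic weights $a_i$ and $b_i$. Put $m=\lfloor k/2\rfloor$ and
$$y_{z_0}=m\,t^2/2,\qquad y_{z_i}=(b_i/a_i)\,t^2/2\quad(1\le i\le k).$$
Every explanation has an error in each pair $\{h_i,z_i\}$.

For a set $I$ of $m$ indices, let $x_{h_i}=t/a_i$ for $i\in I$ and $x_{h_i}=0$ otherwise. This gives a sparsest explanation with support
$$\{h_i:i\in I\}\cup\{z_i:1\le i\le k,\ i\notin I\}.$$
The support is a flat, since the spare sensor $z_0$ lets any further node increase the rank. Hence there are at least $\binom km\ge2^{k-1}/\sqrt k$ diagnoses of rank $k$, and the count in Theorem 5 is optimal up to a factor $\sqrt k$. The construction is the extremal configuration of the Littlewood–Offord problem [14].

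### Example 2: Complete bipartite networks and the role of genericity

Let each of $n$ unmeasured nodes feed all $P$ sensors. Then $\operatorname{rank}S=\min\{|S|,P\}$ and $\sigma=P+1$.

First take generic weights. Let $k<P$, $L=\lfloor(P-1)/(P-k)\rfloor$ and $n\ge Lk$. Choose $L$ disjoint sets of $k$ unmeasured nodes. The weight vectors of each set span a subspace of codimension $P-k$ in $\mathbb R^P$, so these subspaces share a vector $v\ne0$. The data $y=vt^2/2$ have $L$ different $k$-sparse explanations. Thus the integer part of (4) is attained.

Now let $P=k+1$, and give node $i\in\{1,\dots,n\}$ the weight vector $(1,i,\dots,i^k)$. The weight matrix is totally positive, so every set of columns of the transfer matrix has the rank predicted by the gammoid. Put $v=(0,\dots,0,1,c)$. Pairing $v$ with the coefficient vector of $\prod_{i\in S}(X-i)$ shows two things. No $k-1$ weight vectors have $v$ in their span, and those of a $k$-set $S$ do exactly when $\sum_{i\in S}i=c$.

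For a suitable $c$, the data $vt^2/2$ therefore have at least $\binom nk/(kn)$ diagnoses of rank $k$. Without genericity, the ambiguity can grow like $N^{k-1}$.

### Example 3: Equality in a nonlinear network

Take one unmeasured node $h$, two sensors, and the model
$$\dot x_h=1,\qquad\dot x_{z_1}=\cos x_h,\qquad\dot x_{z_2}=\sin x_h .$$
For $x_0=0$, the data $(\sin t,\cos t-1)$ are explained by $w_h=-2$ and also by $w_{z_2}=-2\sin t$.

This ambiguity survives every small perturbation (5). Write $\varphi(u,z)$ for $f^\theta_{z_1}$ as a function of $u=x_h$ and $z=x_{z_1}$. For small $\theta$, the function $\varphi(\cdot,0)$ has a nondegenerate critical point $\xi$ near zero. Apply the implicit function theorem to the divided difference $(\varphi(u',z)-\varphi(u,z))/(u'-u)$. It gives an analytic function $\tau$, close to $(u,z)\mapsto-u$, with
$$\tau(\xi,0)=\xi,\qquad \varphi(\tau(u,z),z)=\varphi(u,z).$$

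Start at $x_0=(\xi,0,0)$ and take $T$ small. Let $u,y_1$ be the first two components of the error-free trajectory. Put $\tilde u=\tau(u,y_1)$, and solve $\dot y_2=f^\theta_{z_2}(\tilde u,y_2)$ with $y_2(0)=0$. The curve $(\tilde u,y_1,y_2)$ has an error only at $h$, and the curve $(u,y_1,y_2)$ has an error only at $z_2$. The latter error is nonzero, because $\dot u(0)\approx1$, $\dot{\tilde u}(0)\approx-1$ and $\partial f^\theta_{z_2}/\partial x_h\ne0$. So the data are faulty, and $\{h\}$ and $\{z_2\}$ are diagnoses.

With $k$ disjoint copies we obtain $2^k$ diagnoses of rank $k$. Hence (6) is attained on an open set of parameters. A single copy has spark three, so the example also shows that (2) and (4) do not carry over to nonlinear networks.

## Discussion

The spark criterion decides when a sparse error is guaranteed to be unique. Our results describe what remains when it fails. In a generic network, the ambiguity consists of the bottlenecks of the graph together with at most one binary choice per error. This gives a worst-case guarantee for the aim, formulated in [1], of restricting an error to part of the network.

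The theorems concern the information in exact data. They do not give an efficient algorithm for listing the diagnoses, and they do not cover measurement noise or a restricted ground set. For nonlinear networks we need analytic errors and a perturbation of very high degree. We do not know whether generic linear terms alone would suffice there. In the linear case, the factor $\sqrt k$ between Theorem 5 and Example 1 remains open.

## Appendix A: Flats and Parity Relations

**Proof of Lemma 2.** By Menger's theorem, some set $B$ of $\operatorname{rank}F$ nodes meets every path from $F$ to $Z$. Let $D$ be the set of nodes whose paths to $Z$ all meet $B$. Then $F\subseteq D$ and $\operatorname{rank}D\le|B|$, so $D=F$.

A node of $D\setminus B$ is not a sensor, and all its successors lie in $D$. Hence $\partial F\subseteq B$. A path from $F$ to $Z$ can neither end in $\operatorname{int}F$ nor leave $F$ from there, so it meets $\partial F$. Thus $|\partial F|\ge\operatorname{rank}F$ and $\partial F=B$.

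Given an explanation supported in $F$, keep its states outside $\operatorname{int}F$. Replace the states in $\operatorname{int}F$ by the solution of their error-free equations, driven by the other states. The output is unchanged, and so are the equations of the nodes outside $F$, which contain no interior state. The new error is supported in $\partial F$, and the construction preserves analyticity. ∎

We use the standard linear representation of a gammoid [10]; see [15] for its form in systems theory.

**Proposition 8.** *Let $K$ be a field of characteristic zero and $M\in K^{N\times N}$, with $M_{ji}\ne0$ exactly for $j\in\operatorname{out}(i)$. Assume that the ratios $M_{ji}/M_{ii}$, for the edges $i\to j$ with $i\ne j$, are algebraically independent over $\mathbb Q$. Then $M$ is invertible, and the submatrix of $M^{-1}$ with rows $Z$ and columns $S$ has rank equal to $\operatorname{rank}S$.*

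For such a matrix we define the spaces of parity relations
$$\mathcal R=\{q\in K^N:(q^TM)_i=0\text{ for }i\notin Z\},\qquad \mathcal R_S=\{q\in\mathcal R:q_j=0\text{ for }j\in S\}.$$
The rows of $M^{-1}$ indexed by $Z$ form a basis of $\mathcal R$. Therefore
$$\dim\mathcal R_S=P-\operatorname{rank}S,\qquad q_j\equiv0\text{ on }\mathcal R_S\iff j\in\operatorname{cl}S. \tag{7}$$
In particular $\mathcal R_S=\mathcal R_{\operatorname{cl}S}$. For flats $F$ and $H$ we have $\mathcal R_F\subseteq\mathcal R_H$ if and only if $H\subseteq F$.

## Appendix B: Subspaces Cut Out by Quadrics

For monomial quadrics, the next lemma corresponds to known bounds on the number and the union of the small minimal vertex covers of a graph [16]. Part (a) is a standard consequence of Bézout's inequality.

**Lemma 9.** *Let $V$ be a finite-dimensional vector space over an algebraically closed field, and let $\mathcal X\subseteq V$ be the common zero set of quadratic forms $g_1,\dots,g_n$. Let $Q_1,\dots,Q_L$ be distinct linear subspaces that are irreducible components of $\mathcal X$, with codimensions $c_1,\dots,c_L$.*

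*(a) We have $\sum_a2^{-c_a}\le1$.*

*(b) If all $c_a\le c$, then $\bigcap_aQ_a$ has codimension at most $c_1(c+1)$.*

**Proof.** (a) Give an irreducible variety $X\subseteq V$ the weight $2^{-\operatorname{codim}X}\deg X$. Begin with the family $\{V\}$, of weight one, and process the forms in turn. If $g_l$ vanishes on a member $X$, keep $X$. Otherwise replace $X$ by the components of $X\cap\{g_l=0\}$. Their codimension is larger by one, and their degrees sum to at most $2\deg X$ by Bézout's inequality [17]. So the total weight never increases. The final family has union $\mathcal X$ and therefore contains every $Q_a$.

(b) Choose linear combinations $h_1,\dots,h_c$ of the forms successively, such that $h_{l+1}$ vanishes identically on no component of $\{h_1=\dots=h_l=0\}$ that is not contained in $\mathcal X$. This is possible because the field is infinite. By induction, every component of $Y=\{h_1=\dots=h_c=0\}$ lies in $\mathcal X$ or has codimension $c$. In either case, a component containing $Q_a$ equals $Q_a$.

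Let $Q_1$ be defined by linear forms $\zeta_1,\dots,\zeta_{c_1}$. Each $h_l$ vanishes on $Q_1$, so $h_l=\sum_m\zeta_m\lambda_{lm}$ with linear forms $\lambda_{lm}$. The common kernel $R$ of all $\zeta_m$ and $\lambda_{lm}$ has codimension at most $c_1(c+1)$, and $Y+R=Y$. Thus $Q_a+R$ is a subspace of $Y$ containing the component $Q_a$. Hence $R\subseteq Q_a$ for every $a$. ∎

## Appendix C: Differentiating the Data

Consider a generic linear network. Let $K$ be the algebraic closure of $\mathbb R(s,u_1,\dots,u_m)$, with indeterminates $s,u_1,\dots,u_m$, and put $M=sI-A$. The edge weights are algebraically independent over $\mathbb Q(s,A_{11},\dots,A_{NN})$, so Proposition 8 applies.

Fix $\eta\in K^Z$. A *solution* is a vector $\xi\in K^N$ with $\xi_Z=\eta$, and its *error set* is $S(\xi)=\operatorname{supp}M\xi$.

**Lemma 10.** *There are linear forms $\ell_{ji}$ on $\mathcal R$, for $j\in\operatorname{out}(i)$, such that*
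$$\ell_{ji}(q)=q_j\,\xi_i\qquad\text{for every solution }\xi\text{ and every }q\in\mathcal R_{S(\xi)}. \tag{8}$$

The point is that the same forms serve all solutions.

**Proof.** Let $j\ne i$. By algebraic independence there is a derivation $\delta$ of $K$ with $\delta M_{ji}=1$ that annihilates all other entries of $M$. Here we use that, in characteristic zero, derivations extend to every field extension.

Since $\delta0=0$, the vector $\delta(M\xi)$ is supported in $S(\xi)$, where $q$ vanishes. Therefore
$$0=q^T\delta(M\xi)=q_j\xi_i+q^TM\,\delta\xi=q_j\xi_i+\sum_{z\in Z}(q^TM)_z\,\delta\eta_z .$$
So we take $\ell_{ji}(q)=-\sum_z(q^TM)_z\,\delta\eta_z$.

For $j=i$ we use
$$M_{ii}\,q_i\xi_i=(q^TM)_i\,\xi_i-\sum_{j'\in\operatorname{out}(i)\setminus\{i\}}M_{j'i}\,\ell_{j'i}(q).$$
The first term on the right is zero for $i\notin Z$ and equals $(q^TM)_i\eta_i$ for $i\in Z$. Division by $M_{ii}$ defines $\ell_{ii}$. ∎

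**Lemma 11.** *Two solutions with error sets in a flat $F$ agree outside $\operatorname{int}F$.*

**Proof.** They agree on $Z$. For $i\notin Z\cup\operatorname{int}F$, choose $j\in\operatorname{out}(i)\setminus F$. By (7) some $q\in\mathcal R_F$ has $q_j\ne0$. Both solutions then have $i$-th entry $\ell_{ji}(q)/q_j$. ∎

**Proposition 12.** *The set $\mathcal X=\bigcup_\xi\mathcal R_{S(\xi)}$, where $\xi$ ranges over all solutions, is cut out in $\mathcal R$ by the equations*
$$\begin{aligned}
q_j\,\ell_{j'i}(q)&=q_{j'}\,\ell_{ji}(q)&&(i\in\mathcal N,\ j,j'\in\operatorname{out}(i)),\\
\ell_{ji}(q)&=q_j\,\eta_i&&(i\in Z,\ j\in\operatorname{out}(i)),\\
\textstyle\sum_{i\in\operatorname{in}(j)}M_{ji}\,\ell_{ji}(q)&=0&&(j\in\mathcal N).
\end{aligned}$$

**Proof.** The equations hold on $\mathcal X$ by (8) and because $q_j(M\xi)_j=0$.

Conversely, let $q\in\mathcal R$ satisfy them. Put $\xi_Z=\eta$. For $i\notin Z$, put $\xi_i=\ell_{ji}(q)/q_j$ if some $j\in\operatorname{out}(i)$ has $q_j\ne0$, and $\xi_i=0$ otherwise. By the first two groups of equations, $\ell_{ji}(q)=q_j\xi_i$ whenever $q_j\ne0$ and $i\in\operatorname{in}(j)$. The third group then gives $(M\xi)_j=0$ whenever $q_j\ne0$. Hence $q\in\mathcal R_{S(\xi)}$. ∎

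After squaring the linear equations, $\mathcal X$ is a zero set of quadratic forms. Moreover, $q^TM\xi=0$ for $q\in\mathcal R_{S(\xi)}$, so
$$\mathcal X\subseteq V:=\Big\{q\in\mathcal R:\sum_{z\in Z}(q^TM)_z\,\eta_z=0\Big\}. \tag{9}$$
The map $q\mapsto(q^TM)_Z$ is an isomorphism from $\mathcal R$ to $K^Z$. Thus $V$ is a hyperplane of $\mathcal R$ if $\eta\ne0$.

## Appendix D: Linear Networks

### From signals to field elements

Subtracting the error-free trajectory, we may assume $x_0=0$ and $y\ne0$. Let $x^1,\dots,x^L$ be the trajectories of finitely many explanations.

Let $J$ be integration from $0$, acting on $L^1([0,T])$. This operator is injective and has spectrum $\{0\}$, so $p(J)$ is injective for every nonzero polynomial $p$. The $\mathbb R[J]$-module generated by the functions $\dot x_i^a$ is therefore finitely generated and torsion-free. Hence it is free, with some basis $\phi_1,\dots,\phi_m$. The map
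$$\iota:\ \sum_lp_l(J)\phi_l\ \longmapsto\ \sum_lp_l(1/s)\,u_l\in K$$
is $\mathbb R$-linear and injective. The module contains $x_i^a=J\dot x^a_i$, and $\iota(\dot x_i^a)=s\,\iota(x_i^a)$.

Put $\eta=\iota(y)\ne0$. Suppose each component $x_i$ of a curve $x$ is one of $x_i^1,\dots,x_i^L$. Then $\iota(x)$ is a solution in the sense of Appendix C, and
$$\operatorname{supp}(\dot x-Ax)=S(\iota(x)). \tag{10}$$

### Proof of Theorem 5

Let $F_1,\dots,F_L$ be the diagnoses, with $L\ge1$, and choose trajectories $x^a$ with errors in $F_a$. Call a flat *admissible* if it contains the error set of a solution over $K$. By (10), each $F_a$ is admissible, so it contains a minimal admissible flat $F_a^0$. The inclusion may be strict, since a solution over $K$ need not come from an integrable error. We claim that
$$F_a\subseteq\operatorname{cl}(F_b\cup F_a^0)\qquad\text{for all }a,b. \tag{11}$$

Put $H=\operatorname{cl}(F_b\cup F_a^0)$, and let $\xi$ be a solution with error set in $F_a^0$. By Lemma 11, $\xi$ agrees with $\iota(x^a)$ outside $\operatorname{int}F_a$ and with $\iota(x^b)$ outside $\operatorname{int}H$. Define $x_i=x^a_i$ for $i\notin\operatorname{int}F_a$ and $x_i=x_i^b$ otherwise. Then $\iota(x)$ agrees with $\xi$ outside $\operatorname{int}F_a\cap\operatorname{int}H$.

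For $j\notin F_a\cap H$, the set $\operatorname{in}(j)$ avoids $\operatorname{int}F_a\cap\operatorname{int}H$. Hence $(M\iota(x))_j=(M\xi)_j=0$. By (10), the flat $F_a\cap H$ explains the data. Minimality of $F_a$ gives (11).

If $F_a^0=F_b^0$, then (11) gives $F_a\subseteq F_b$, so $a=b$. By (7), the spaces $\mathcal R_{F_a^0}$ are therefore distinct maximal members of the finite union of subspaces $\mathcal X$. So they are irreducible components of $\mathcal X$. Their codimensions in the hyperplane $V$ of (9) are $\operatorname{rank}F_a^0-1$. Proposition 12 and Lemma 9(a) yield
$$\sum_a2^{-\operatorname{rank}F_a}\le\sum_a2^{-\operatorname{rank}F_a^0}\le\frac12 .$$

Now keep only the diagnoses of rank at most $k$. Let $F_1$ be one of them and put $k_0=\operatorname{rank}F_1^0$. Lemma 9(b) with $c=k-1$, together with (7), gives
$$\operatorname{rank}\bigcup_aF_a^0\le1+(k_0-1)k.$$
Adding $F_1$ raises the rank by at most $k-k_0$. By (11), the closure of the resulting set contains every $F_a$. The total rank is at most $1+k_0(k-1)\le k^2-k+1$. ∎

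### Proof of Theorem 6

For $L=1$, (3) holds because $w^1\ne0$. Let $L\ge2$ and $U=\{i\notin Z:\rho_i\ge\rho\}$. Then $U\ne\emptyset$, so $P\ge\rho$. Put $\xi^a=\iota(x^a)$. The restrictions $\xi^a_U$ are pairwise different.

For $i\in U$, the space $\mathcal R_{\operatorname{out}(i)}$ has codimension at least $\rho$ in $\mathcal R$. A subspace $W\subseteq\mathcal R$ of dimension $\rho$ in general position therefore meets each of these spaces only in zero, and it is not contained in $V$.

For $i\in U$, the map $q\mapsto(q_j)_{j\in\operatorname{out}(i)}$ is then injective on $W$. Let $\pi_i:K^{\operatorname{out}(i)}\to W$ be a linear left inverse, and define an endomorphism of $W$ by
$$E_iq=\pi_i\big((\ell_{ji}(q))_{j\in\operatorname{out}(i)}\big).$$
By (8), $E_i$ acts on $W_a=W\cap\mathcal R_{S(\xi^a)}$ as multiplication by $\xi_i^a$.

Choose coefficients $\gamma_i\in K$ such that the numbers $\sum_{i\in U}\gamma_i\xi_i^a$ are pairwise different. The spaces $W_a$ lie in different eigenspaces of $\sum_i\gamma_iE_i$, so their sum is direct. It is contained in $W\cap V$, which has dimension $\rho-1$. Since $\dim W_a\ge\max\{\rho-\|w^a\|_0,0\}$, this proves (3).

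Finally, for every $i\notin Z$ the set $\operatorname{out}(i)$ is dependent, because every path from $i$ to $Z$ passes a successor of $i$. It thus contains a circuit, and $\rho_i\ge\sigma-1$. Different explanations have different trajectories, which must differ at an unmeasured node. So (3) applies with $\rho=\sigma-1$ to any finite list of distinct $k$-sparse explanations. This gives (4). ∎

## Appendix E: Nonlinear Networks

### Variables and equations

Let $x^1,\dots,x^L$ be analytic curves on $[0,T]$. A *variable* of node $i$ is a pair $(i,x_i^a)$. An *equation* of node $j$ is a pair $(j,x^a_{\operatorname{in}(j)})$ such that $\dot x^a_j\equiv f_j^\theta(x^a)$. This equation *involves* the variables $(i,x_i^a)$ with $i\in\operatorname{in}(j)$. Equal pairs coming from different curves are counted once.

The next lemma is proved by transversality, as are the generic observability theorems [18, 19]. Its conclusion has the form of Hrushovski's predimension inequality [20].

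**Lemma 13.** *For almost every $\theta$ the following holds for all $T$ and all families of at most $2^N$ analytic curves: any $e$ equations involve at least $e$ variables.*

**Proof.** Put $r=N2^N+1$. Suppose that some set of equations involves $n$ variables and has more than $n$ members. Note that $n<r$.

Call a variable *moving* if its function is nonconstant, and an equation *moving* if it involves a moving variable. Call the others *static*. Either the moving equations outnumber the moving variables, or the static equations outnumber the static variables.

By analyticity there is a time $t_0$ at which

1. every moving variable has nonzero derivative, and
2. different variables of the same node have different values.

There are finitely many possibilities for the incidences between equations and variables, their nodes, and the labels moving and static. It suffices to show that each possibility occurs only for a null set of parameters.

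*First case.* There are $m$ moving variables and $e\ge m+1$ moving equations. Record the values at $t_0$ of all $n$ variables and the first $r$ derivatives of the moving ones. Records satisfying 1 and 2 form an open set $\Omega\subseteq\mathbb R^{n+rm}$. Let $\Psi(\omega,\theta)\in\mathbb R^{re}$ list the derivatives of orders $0,\dots,r-1$ of $\dot x_j-f^\theta_j(x)$ for all moving equations, computed from $\omega\in\Omega$. The map $\Psi$ is smooth, and it is affine in $\theta$.

For fixed $\omega$, it is also surjective in $\theta$. By 2, the at most $2^N$ equations of a node $j$ evaluate $f_j^\theta$ at different points. Since $d\ge2^Nr$, Hermite interpolation in the coordinates $\tanh x_i$ lets us prescribe the $(r-1)$-jets of $f^\theta_j$ at these points independently. By 1, the curve in each moving equation has nonzero velocity, so every $(r-1)$-jet in time is obtained along it. Different nodes use different coefficients.

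Hence $\Psi^{-1}(0)$ is a manifold of dimension
$$\dim\theta+n+rm-re\le\dim\theta+n-r<\dim\theta .$$
Its projection to the parameter space is a null set.

*Second case.* A static equation involves only static variables and states that $f_j^\theta$ vanishes at their values. Record only these values, subject to 2, and let $\Psi$ list the corresponding values of the $f_j^\theta$. Interpolation again makes $\Psi$ surjective in $\theta$. There are more equations than recorded values, so the same dimension count applies. ∎

### Proof of Theorem 7

Fix $\theta$ as in Lemma 13. Let $F_1,\dots,F_L$ be the diagnoses, with $1\le L\le2^N$, and choose analytic trajectories $x^a$ with errors in $F_a$. Put
$$\mathcal C_a=\{(j,x^a_{\operatorname{in}(j)}):j\notin F_a\},\qquad\mathcal E=\bigcup_a\mathcal C_a .$$
Every sensor has exactly one variable, because all trajectories have the same output.

*An auxiliary linear system.* Form a complex matrix $G$ with a row for each equation in $\mathcal E$ and a column for each variable. Put algebraically independent entries where the equation involves the variable, and zeros elsewhere. By Lemma 13 and Hall's theorem, the equations can be matched to distinct variables that they involve. Hence the rows of $G$ are linearly independent. Let
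$$V=\{q\in\mathbb C^{\mathcal E}:q^TG\text{ vanishes at all variables of unmeasured nodes}\}.$$
A vector $q\in V$ is determined by the $P$ remaining entries of $q^TG$. Thus $\lambda:=P-\dim V\ge0$.

*Compatible sets.* Two equations *conflict* if they involve different variables of one node. Call $\mathcal C\subseteq\mathcal E$ *compatible* if it contains no conflicting pair. Such a set has at most one equation, and involves at most one variable, of each node. Let $S(\mathcal C)$ be the set of nodes without an equation in $\mathcal C$, and put $F(\mathcal C)=\operatorname{cl}S(\mathcal C)$. Each $\mathcal C_a$ is compatible, with $F(\mathcal C_a)=F_a$.

The flat $F(\mathcal C)$ explains the data. To see this, take at each node the variable involved in $\mathcal C$, or $x_i^1$ if there is none. The resulting analytic curve starts at $x_0$, has output $y$, and has errors only in $S(\mathcal C)$.

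Let $V_{\mathcal C}$ consist of the vectors in $V$ supported in $\mathcal C$. Index the equations of $\mathcal C$ and their variables by their nodes. Complete the corresponding rows of $G$, with further algebraically independent entries, to a matrix $M$ as in Proposition 8. This identifies $V_{\mathcal C}$ with $\mathcal R_{S(\mathcal C)}$. By (7),
$$\dim V_{\mathcal C}=P-\operatorname{rank}F(\mathcal C). \tag{12}$$
Also by (7), some vector of $V_{\mathcal C}$ is nonzero at an equation of node $j$ exactly when $j\notin F(\mathcal C)$.

*The quadrics.* The union $\mathcal X$ of all the spaces $V_{\mathcal C}$ is cut out in $V$ by the quadratic forms $q_eq_{e'}$, for conflicting pairs $e,e'$.

If $V_{\mathcal C_a}\subseteq V_{\mathcal C}$, comparing nonzero coordinates gives $F(\mathcal C)\subseteq F_a$. Minimality of $F_a$ forces equality, and (12) gives $V_{\mathcal C_a}=V_{\mathcal C}$. Taking $\mathcal C=\mathcal C_b$ shows that the $V_{\mathcal C_a}$ are distinct. They are therefore distinct irreducible components of $\mathcal X$, of codimension $\operatorname{rank}F_a-\lambda$ in $V$. Lemma 9(a) gives
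$$\sum_a2^{-\operatorname{rank}F_a}\le2^{-\lambda}\le1 .$$

Now keep only the diagnoses of rank at most $k$, and let $F_1$ be one of them. By Lemma 9(b) with $c=k-\lambda$,
$$\dim\bigcap_aV_{\mathcal C_a}\ge P-\lambda-c(c+1)\ge P-k(k+1).$$
A vector in this intersection lies in $V_{\mathcal C_1}$ and vanishes at all equations of nodes in $\bigcup_aF_a$. Applying (7) to the matrix $M$ belonging to $\mathcal C_1$ bounds the dimension from above by $P-\operatorname{rank}\bigcup_aF_a$. Hence this rank is at most $k^2+k$. ∎
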